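\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title[The Calder\'on problem with about $\sqrt{2D}$ electrodes]{Generic identifiability and a Bernstein--von Mises theorem for the Calder\'on problem with $D$ polyhedral cells and about $\sqrt{2D}$ electrodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

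\begin{document}

\begin{abstract}
We consider conductivities that are constant on $D$ known polyhedral cells inside a body with connected analytic boundary, measured at $M$ voltage driven electrodes. The data form a symmetric matrix, so identifiability requires $D\le M(M+1)/2$. We show that this count is generically sharp in every dimension $d\ge2$. Suppose that the body is a ball, or that the mesh has generic position and size and its convex hull lies in the body. If the count holds, then for almost every choice of $M$ disc electrodes the information matrix is invertible at almost every conductivity. With one further electrode, almost every conductivity is globally identifiable and satisfies a Bernstein--von Mises theorem. For $d\ge3$ and $2D<M(M+1)/2$, electrodes of generic shape give Lipschitz stability on the whole parameter box. The stability constants are not quantified. The main step is to continue the electrodes analytically to imaginary radius.
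\end{abstract}

\maketitle

\section{Introduction}

The Calder\'on problem asks for the conductivity inside a body $\Omega\subset\R^d$, given voltages and currents on $\partial\Omega$. It is severely ill-posed in general. If the conductivity is constant on each of $D$ known cells, however, then it is determined with Lipschitz stability \cite{KV85,AV05}, and finitely many measurements suffice \cite{Har19,AS22}. Bohr \cite{Boh22} drew the statistical consequences. For noisy measurements at $M$ electrodes he showed that the information matrix is invertible and that the posterior obeys a Bernstein--von Mises theorem. His electrodes must be small and nearly cover the boundary, up to a threshold that depends on the stability constants and is hard to verify.

This article asks how many electrodes are really needed. The data form a symmetric $M\times M$ matrix, so a necessary condition is
\begin{equation}\label{count}
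D\le M(M+1)/2 .
\end{equation}
For critical planar resistor networks the analogous count is attained \cite{CIM98}. In the continuum, the linearised problem \cite{LR08} and the nonlinear problem \cite{Har19} were first solved with an unspecified number of electrodes. Alberti, Aroua, Felisi and Santacesaria \cite{AAFS26} recently showed, for the complete electrode model, that $O((\log C)^{d-1})$ electrodes suffice, where $C$ is the Lipschitz constant for full data. For mollified voxels in $\R^3$ they obtain $O(D^{29/6})$ electrodes. They record the obstruction \eqref{count} and leave the optimal dependence on $D$ open. In dimension $d\ge3$ a bound of that form cannot reach $\sqrt D$. Indeed, if the cells lie in a fixed compact set and the model contains the homogeneous conductivity, then the singular value bounds of \cite{SJ26} force $\log C\gtrsim D^{1/d}$. In another direction, $2D+1$ random scalar measurements identify the conductivity almost surely \cite{APSS26}, even when they come from one random current \cite{Single26}.

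Our contribution is that \eqref{count} is generically sufficient, in every dimension and for ordinary disc electrodes. We work with polyhedral meshes, which are arbitrary if $\Omega$ is a ball and in general position otherwise. For almost all discs and almost all conductivities, the information matrix is invertible exactly when \eqref{count} holds. One more electrode gives global identifiability and the Bernstein--von Mises theorem. For example, $32$ randomly chosen discs, which may be confined to a small part of the boundary, determine almost every conductivity on $496$ such cells.

This does not follow from transversality, because $M$ discs have only $O(\sqrt D)$ free parameters. Nor is it a formal consequence of injectivity for full data. Consider the symmetric kernels $(a(x)+a(y))k(x,y)$, with $k$ fixed and $a$ in a space of dimension $D$. They are not determined by their values on any $M\times M$ grid $(x_i,x_j)$ with $M<D$.

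We exclude all such degeneracies by proving that the entries of the Jacobian are \emph{algebraically independent} functions of the geometric parameters. In a ball or a half-space, the potential of a disc electrode continues analytically to imaginary radius. There it becomes the potential of a real charged needle that points into the body. When the tips of two needles meet on the boundary of a cell, one entry of the Jacobian diverges logarithmically, which an algebraic function cannot do. General bodies reduce to the half-space by a blow-up. The continuation formula is a form of Laplace's classical integral for axisymmetric potentials. Moving a singularity towards an interface is the idea behind the singular solutions of Isakov and Alessandrini \cite{Isa88,Ale90} and behind Ikehata's probe method \cite{Ike98a}. Those methods synthesise the singular solution from infinitely many boundary data, whereas here each needle is a single electrode.

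\subsection{Main results}\label{mainresults}

We use the experiment of \cite{Boh22}; the definitions are in \S\ref{model}. Throughout, $\Omega\subset\R^d$ ($d\ge2$) is a bounded domain with connected real analytic boundary. The conductivity equals $\theta_l$ on the polyhedral cell $\Omega_l\Subset\Omega$ and equals $1$ outside the cells, where
\[
\theta\in\Theta=[\gamma_{\min},\gamma_{\max}]^D,\qquad 0<\gamma_{\min}<\gamma_{\max}.
\]
The electrodes $J_1,\dots,J_M\subset\partial\Omega$ produce a symmetric matrix $G_\theta\in\R^{M\times M}$, whose $i$th row we denote by $G_\theta(i)$. The data $Z_N$ consist of $N$ independent copies of $(Y,X)$, where
\[
Y=G_\theta(X)+\epsilon,\qquad X\sim\mathrm{Uniform}\{1,\dots,M\},\qquad \epsilon\sim\mathcal N_M(0,I),
\]
with $X$ and $\epsilon$ independent. We write $P^N_\theta$ for the law of $Z_N$ and $\dot\ell_\theta$ for the score. The information matrix is
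\begin{equation}\label{info}
\N_\theta=M^{-1}\,dG_\theta^*\,dG_\theta\in\R^{D\times D}.
\end{equation}

A \emph{disc electrode} is a geodesic ball in $\partial\Omega$. The phrase `almost every choice of disc electrodes' refers to Lebesgue measure on the centres and radii of $M$ disjoint discs. The first two theorems assume that the mesh is \emph{admissible} (Definition \ref{admissible}). In a ball every mesh is admissible. In any other body, almost every translated and dilated copy of a given mesh is admissible, provided that its closed convex hull lies in $\Omega$.

\begin{theorem}\label{thminfo}
Let the mesh be admissible and let $D\le M(M+1)/2$. Then for almost every choice of $M$ disc electrodes, $\N_\theta$ is invertible for almost every $\theta\in\Theta$, and the linearisation $dG_\one$ at $\one=(1,\dots,1)$ is injective.

Conversely, let $D>M(M+1)/2$. Then for any mesh and any electrodes, $\N_\theta$ is singular for all $\theta$, and almost every $\theta$ lies on a curve along which $G$ is constant.
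\end{theorem}

Let $\Pi$ be a prior with a continuous positive density on $\Theta$. Let $\vartheta$ be a draw from the posterior $\Pi(\cdot|Z_N)$ and let $\bar\theta_N$ be the posterior mean. We say that the \emph{Bernstein--von Mises theorem holds at} $\theta_0\in\Theta\setminus\partial\Theta$ if $\N_{\theta_0}$ is invertible and, under $P^N_{\theta_0}$ as $N\to\infty$,
\begin{gather*}
\Big\Vert\mathcal L\big(\sqrt N(\vartheta-\Psi_N)\,\big|\,Z_N\big)-\mathcal N_D(0,\N_{\theta_0}^{-1})\Big\Vert_{\mathrm{TV}}\to0\quad\text{in probability},\\
\sqrt N(\bar\theta_N-\theta_0)\to\mathcal N_D(0,\N_{\theta_0}^{-1})\quad\text{in distribution}.
\end{gather*}
Here $\Psi_N=\theta_0+N^{-1}\sum_{n\le N}\N_{\theta_0}^{-1}\dot\ell_{\theta_0}(Y_n,X_n)$.

\begin{theorem}\label{thmbvm}
Let the mesh be admissible and let $2\le D\le M(M-1)/2$. Then for almost every choice of $M$ disc electrodes and almost every $\theta_0\in\Theta$ there is $C<\infty$ such that
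\begin{equation}\label{stab}
\Vert\theta-\theta_0\Vert\le C\Vert G_\theta-G_{\theta_0}\Vert\qquad\text{for all }\theta\in\Theta,
\end{equation}
and the Bernstein--von Mises theorem holds at $\theta_0$.
\end{theorem}

The condition on $M$ says that \eqref{count} holds for $M-1$ electrodes. The number of electrodes in Theorem \ref{thmbvm} is thus optimal up to one.

\begin{remark}[Identical electrodes]\label{identical}
We also prove both positive results for discs of a common radius $\alpha$ and almost all centres. For Theorem \ref{thminfo} one has to exclude countably many values of $\alpha$. For Theorem \ref{thmbvm} we require in addition that $\alpha$ is small, depending on $\Omega$, the mesh and $\Theta$.
\end{remark}

If the shape of the electrodes is generic, then there are no exceptional conductivities or meshes, at the price of a factor of about $\sqrt2$ in $M$. Let $J_1^0,\dots,J_M^0\subset\partial\Omega$ be disjoint compact smooth domains with non-empty boundaries $\Gamma_1,\dots,\Gamma_M$, and fix an integer $r\ge1$. For $f=(f_k)$ in a small neighbourhood $\mathcal F$ of zero in $\prod_kC^r(\Gamma_k)$, let $J_k(f)$ be obtained by moving each $b\in\Gamma_k$ the distance $f_k(b)$ along the normal geodesic in $\partial\Omega$.

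\begin{theorem}\label{thmshape}
Let $d\ge3$ and let the mesh be arbitrary. If $2D<M(M+1)/2$, then for all $f$ in an open dense subset of $\mathcal F$ the electrodes $J_k(f)$ have the following properties. Estimate \eqref{stab} holds with one constant for all $\theta_0\in\Theta$, and the Bernstein--von Mises theorem holds at every $\theta_0\in\Theta\setminus\partial\Theta$.

If only $D<M(M+1)/2$, then both conclusions hold at any prescribed $\theta_0\in\Theta\setminus\partial\Theta$, for $f$ in an open dense set that depends on $\theta_0$.
\end{theorem}

The first part gives the conclusions of \cite[Theorems 1.1 and 1.2]{Boh22} for about $2\sqrt D$ electrodes. Their size and position are prescribed up to an arbitrarily small perturbation.

\begin{remark}[Limitations]
The dimension $D$ is fixed as $N\to\infty$. In contrast to \cite{AAFS26}, we have no bound on the constant in \eqref{stab}, and we do not treat the complete electrode model. We do not know whether the extra electrode in Theorem \ref{thmbvm} is needed when \eqref{count} is strict. Nor do we know whether $O(\sqrt D)$ discs identify all conductivities rather than almost all.
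\end{remark}

\subsection{The electrode model}\label{model}

A \emph{polyhedral set} is the interior of a non-empty finite union of closed $d$-dimensional convex polyhedra. A \emph{mesh} is a family of pairwise disjoint polyhedral sets $\Omega_1,\dots,\Omega_D\Subset\Omega$. Voxel grids and simplicial meshes are examples. For $\theta\in(0,\infty)^D$ put
\[
\gamma_\theta=1+\sum_{l=1}^D(\theta_l-1)1_{\Omega_l},\qquad\tilde\Lambda_\theta=\Lambda_{\gamma_\theta}-\Lambda_1 ,
\]
where $\Lambda_\gamma$ is the Dirichlet-to-Neumann operator of $\operatorname{div}(\gamma\nabla u)=0$. The operator $\tilde\Lambda_\theta$ is smoothing. As in \cite{Boh22}, the forward map of disjoint electrodes of positive measure is
\begin{equation}\label{defG}
G^{ij}_\theta=(|J_i||J_j|)^{-1/2}\langle\tilde\Lambda_\theta1_{J_i},1_{J_j}\rangle,\qquad1\le i,j\le M .
\end{equation}
We write $J(x,\alpha)$ for the geodesic ball with centre $x\in\partial\Omega$ and radius $\alpha<\alpha_0$, where $\alpha_0$ is the injectivity radius of $\partial\Omega$. The harmonic function with boundary values $1_{J(x,\alpha)}$ is denoted by $u_{x,\alpha}$. Formula \eqref{defG} also makes sense for overlapping discs, and we allow these in the proofs.

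\begin{definition}\label{admissible}
Fix a reference mesh with closed convex hull $Q$. Let $\T\subset\R^d\times(0,\infty)$ be the open set of homotheties $Tz=a+\lambda z$ with $TQ\subset\Omega$. Let $\T_0\subset\T$ be the Lebesgue null set constructed in Corollary \ref{minors}, which depends only on $\Omega$ and the reference mesh. The meshes $(T\Omega_l)_l$ with $T\in\T\setminus\T_0$ are called \emph{admissible}. If $\Omega$ is a ball, all meshes are called admissible.
\end{definition}

Below, `analytic' means real analytic. We often use that a non-zero analytic function on a connected manifold vanishes only on a null set. The fundamental solution of $-\Delta$ is denoted by $\Phi$.

\section{Analytical aspects}

\subsection{Linearisation}

For bounded $g$ on $\partial\Omega$ let $u_g$ be its harmonic extension. Put $u^\theta_g=u_g+w$, where $w\in H^1_0(\Omega)$ solves
\[
\int_\Omega\gamma_\theta\nabla w\cdot\nabla\varphi=-\int_\Omega(\gamma_\theta-1)\nabla u_g\cdot\nabla\varphi,\qquad\varphi\in H^1_0(\Omega).
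\]
The standard identities of Alessandrini and Calder\'on read
\begin{equation}\label{lin}
\langle\tilde\Lambda_\theta g,g'\rangle=\int_\Omega(\gamma_\theta-1)\nabla u^\theta_g\cdot\nabla u_{g'},\qquad
\partial_{\theta_l}\langle\tilde\Lambda_\theta g,g'\rangle=\int_{\Omega_l}\nabla u^\theta_g\cdot\nabla u^\theta_{g'} .
\end{equation}
The Poisson kernel $k(z,y)$ is analytic on $\Omega\times\partial\Omega$, by analytic boundary regularity \cite{MN57}. Only the restriction of $\nabla u_g$ to the cells enters the equation for $w$, and $w$ depends analytically on $\theta$. Hence $\tilde\Lambda_\theta$ has a symmetric kernel that is jointly analytic on $(0,\infty)^D\times\partial\Omega\times\partial\Omega$.

We treat differences and derivatives of $\tilde\Lambda$ together. Let $\mathcal P$ be the $2D$-dimensional manifold of triples $\omega=(\theta,\mu,h)$, where $\mu\in\R$, $h$ is a unit vector in $\R^D$, and $\theta,\theta+\mu h\in(0,\infty)^D$. Put
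\begin{equation}\label{defA}
A_\omega=\int_0^1d\tilde\Lambda_{\theta+\sigma\mu h}(h)\,d\sigma,\qquad\text{so that}\qquad\mu A_\omega=\tilde\Lambda_{\theta+\mu h}-\tilde\Lambda_\theta .
\end{equation}
The kernel $A_\omega(y,y')$ is again symmetric and jointly analytic. Let $\mathcal P_\Theta$ be the compact set on which $\theta,\theta+\mu h\in\Theta$.

\subsection{Piecewise constant conductivities}

The next result strengthens the injectivity of $\tilde\Lambda$ and of its differential. The proof is a variant of the method of localised potentials \cite{Geb08}. Rank properties of this kind also appear in \cite{Single26}.

\begin{proposition}\label{rank}
For every $\omega\in\mathcal P$ the operator $A_\omega$ has infinite rank.
\end{proposition}

\begin{proof}
Put $\kappa=\sum_lh_l1_{\Omega_l}$, $\gamma=\gamma_\theta$, $\gamma'=\gamma+\mu\kappa$ and $S=\operatorname{supp}\kappa$. For smooth $g$, the monotonicity inequalities \cite{KSS97,Ike98b} say that $\langle A_\omega g,g\rangle$ lies between $\int\kappa|\nabla u_g^\theta|^2$ and $\int(\gamma/\gamma')\kappa|\nabla u^\theta_g|^2$.

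Take a line through the interior of $S$ that crosses the facet hyperplanes of the mesh transversally and one at a time. Let $z_0$ be its first point in $S$. A small ball $B$ about $z_0$ splits into a half ball $B_+$ outside $S$ and a half ball $B_-$ on which $\kappa$ is a non-zero constant. For a suitable sign and some $c,C>0$ we thus have
\[
\pm\langle A_\omega g,g\rangle\ge q(\nabla u_g^\theta),\qquad q(V):=c\Vert V\Vert^2_{L^2(B_-)}-C\Vert V\Vert^2_{L^2(S\setminus B)} .
\]
Let $\mathcal H$ be the closure of the fields $\nabla u^\theta_g|_S$ in $L^2(S;\R^d)$. If $A_\omega$ had finite rank, then $q\le0$ on a closed subspace of finite codimension in $\mathcal H$. It is therefore enough to find a weakly null sequence in $\mathcal H$ with $\liminf q>0$.

Fix $\psi\in C_c^\infty(\R^d)$ with $\psi(0)=1$, and put $\psi_\varepsilon=\varepsilon^{1-d/2}\psi((\cdot-z_0)/\varepsilon)$. Let $\chi_\varepsilon$ minimise $\int\gamma|\nabla\chi|^2$ among all $\chi\in H^1_0(\Omega)$ that equal $\psi_\varepsilon$ on $B_+$. Then $\chi_\varepsilon$ is an orthogonal projection of $\psi_\varepsilon$. So it tends to zero weakly in $H^1_0$ and strongly in $L^2$. Test its equation with $\eta^2\chi_\varepsilon$, where $\eta$ vanishes near $z_0$ and equals $1$ outside $B$. This shows that $\nabla\chi_\varepsilon\to0$ in $L^2(\Omega\setminus B)$. On the flat face of $B_-$, the $H^{1/2}$ seminorm of $\psi_\varepsilon$ is bounded below by scaling. The trace inequality now gives $\liminf q(\nabla\chi_\varepsilon)>0$.

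It remains to see that $\nabla\chi_\varepsilon|_S\in\mathcal H$. Let $V\perp\mathcal H$, and let $w\in H^1_0(\Omega)$ solve $\int\gamma\nabla w\cdot\nabla\varphi=\int_SV\cdot\nabla\varphi$ for all $\varphi\in H_0^1(\Omega)$. Pairing with $u^\theta_g$ shows that $\partial_\nu w=0$ on $\partial\Omega$. Along the chosen line from $\partial\Omega$ to $z_0$, the function $w$ is piecewise harmonic, and vanishing Cauchy data pass through each facet. Hence $w=0$ on $B_+$. The minimising property then gives
\[
\int_SV\cdot\nabla\chi_\varepsilon=\int_\Omega\gamma\nabla w\cdot\nabla\chi_\varepsilon=0 .\qedhere
\]
\end{proof}

\section{The number of electrodes}

\subsection{Discs of imaginary radius}

In this subsection and the next, $\Omega$ is the half-space $\{z_d>0\}$ or the unit ball. We replace the radius $\alpha$ by a parameter $t<0$ and normalise the potentials as follows:
\[
\begin{array}{lll}
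t=-\alpha^2,&v_{x,t}=\alpha^{1-d}u_{x,\alpha}&\text{in the half-space},\\[2pt]
t=\cos\alpha-1,\quad&v_{x,t}=(\sin\alpha)^{1-d}u_{x,\alpha}\quad&\text{in the ball}.
\end{array}
\]
For $t>0$ we define a point $p=p(x,t)\in\Omega$ and its mirror image $p^*$. In the half-space they are $p=x+\sqrt t\,e_d$ and $p^*=x-\sqrt t\,e_d$. In the ball they are $p=\varrho x$ and $p^*=x/\varrho$, where $0<\varrho<1$ and $\varrho+\varrho^{-1}=2+2t$. The segment $[p,p^*]$ is the \emph{needle} of $(x,t)$, and $p$ is its \emph{tip}. Put $p^\sigma=p+\sigma(p^*-p)$, and define a measure on $[0,1]$ by
\[
d\tau_d(\sigma)=(\sigma(1-\sigma))^{(d-4)/2}d\sigma\quad(d\ge3),\qquad\tau_2=\delta_0+\delta_1 .
\]

\begin{lemma}\label{needle}
Let $S\subset\Omega$ be closed and at positive distance from $\partial\Omega$. The map $(x,t)\mapsto\nabla v_{x,t}\in L^2(S)$ extends analytically to $t=0$ and to all $(x,t)$ with $t>0$ whose needle misses $S$. For $t>0$ we have, up to an additive constant if $d=2$,
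\begin{equation}\label{needleformula}
v_{x,t}(z)=\int_0^1\Phi(z-p^\sigma)\,m(t,\sigma)\,d\tau_d(\sigma),
\end{equation}
where $m$ is analytic on $(0,\infty)\times[0,1]$ and $m(t,0)>0$.
\end{lemma}

\begin{proof}
Let $H$ be harmonic near $y$ and let $e$ be a unit vector. Consider the $(d-1)$-dimensional disc with centre $y$, normal $e$ and small radius $a$. The mean of $H$ over this disc equals
\begin{equation}\label{laplace}
c\int_{-1}^1H(y+ia\sigma e)(1-\sigma^2)^{(d-2)/2}d\sigma ,
\end{equation}
where $c>0$ normalises the weight. Indeed, let $\Delta'$ be the Laplacian in $e^\perp$. Since $\Delta'H=-\partial_e^2H$, both sides are power series in $a^2\Delta'$ applied to $H$ at $y$. Their coefficients agree, as one sees on the harmonic functions $\exp(i\xi\cdot z+|\xi|\,e\cdot z)$ with $\xi\perp e$.

In the half-space $k(z,y)=2\partial_{y_d}\Phi(z-y)$. With $f(\rho)=\Phi(z-x-\rho e_d)$, formula \eqref{laplace} gives, for small $t<0$,
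\[
v_{x,t}(z)=c'\int_{-1}^1f'(\sigma\sqrt t)(1-\sigma^2)^{(d-2)/2}d\sigma,\qquad c'>0 .
\]
The right side is even in $\sqrt t$, so it is analytic across $t=0$. It stays analytic as long as the needle misses $z$. Its gradient is $O(|z|^{-d})$ at infinity, locally uniformly in complex parameters. The same holds for the Poisson integral when $t<0$, so the continuation is analytic in $L^2(S)$. One integration by parts gives \eqref{needleformula}, with $m$ a positive multiple of $t^{-1/2}(1-2\sigma)$.

In the ball, $-u_{x,\alpha}(z)$ is the flux of the Green function $\mathcal G(z,\cdot)$ through the cap $J(x,\alpha)$. For small $\alpha$ this equals the flux through the flat disc with the same rim. Put $g(\rho)=\mathcal G(z,\rho x)$ and $s=1+t$. Then \eqref{laplace} gives
\[
v_{x,t}(z)=-c'\int_{-1}^1g'\big(s+\sigma\sqrt{s^2-1}\big)(1-\sigma^2)^{(d-2)/2}d\sigma,\qquad c'>0,
\]
which continues as before. For $t>0$ this is a positive multiple of
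\[
-\int_\varrho^{1/\varrho}g'(\rho)\,w(\rho)^{(d-2)/2}d\rho,\qquad w(\rho)=2s\rho-1-\rho^2=(\rho-\varrho)(\varrho^{-1}-\rho).
\]
Now put $f(\rho)=\Phi(z-\rho x)$. If $d=2$, the last integral is $2(f(\varrho)-f(1/\varrho))$ plus a constant. If $d\ge3$, then $g(\rho)=f(\rho)-\rho^{2-d}f(1/\rho)$. Integrate by parts and substitute $\rho\mapsto1/\rho$ in the second term. The result is
\[
(d-2)\int_\varrho^{1/\varrho}f(\rho)\,(\rho^{-1}-\rho)\,w(\rho)^{(d-4)/2}d\rho ,
\]
which has the form \eqref{needleformula}.
\end{proof}

\subsection{Algebraic independence}

Let $C_1,\dots,C_D\subset\Omega$ be disjoint polyhedral sets at positive distance from $\partial\Omega$. In the half-space they may be unbounded, and we assume that they have no facet parallel to $\partial\Omega$. For $x=(x_1,\dots,x_M)\in(\partial\Omega)^M$ and $t<0$ put
\[
K_l^{ij}(x,t)=\int_{C_l}\nabla v_{x_i,t}\cdot\nabla v_{x_j,t},\qquad1\le l\le D,\quad1\le i\le j\le M .
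\]
Let $\mathcal R$ be the ring of polynomial functions of $(x,t)$.

\begin{proposition}\label{modelcase}
The functions $K^{ij}_l$ are algebraically independent over $\mathcal R$.
\end{proposition}

\begin{proof}
Suppose that $F(K)=0$ for a non-zero polynomial $F$ with coefficients in $\mathcal R$. Choose $F$ so that it involves as few variables as possible. Let $S$ be the union of those $\bar C_l$ for which some $K_l^{ij}$ occurs in $F$. Let $\mathcal U$ be the set of parameters $(x,t)$ for which $t\le0$ or all $M$ needles miss $S$. This set is open, and it is connected because needles can be shortened. By Lemma \ref{needle}, the identity $F(K)=0$ persists on $\mathcal U$.

\emph{Step 1: a limiting configuration.} Choose a generic $\xi\in\partial\Omega$ whose needles eventually enter $S$, and let $t_0$ be the first time of contact. The tip $z_0=p(\xi,t_0)$ then lies on exactly one facet hyperplane, and the needle is neither tangent nor perpendicular to it. A small ball $B$ about $z_0$ splits into a half ball $B_+$ outside $S$ and a half ball $B_-$ inside one cell $C_l\subset S$. Since the needle is not perpendicular to the facet, there is $\xi'$ near $\xi$ such that the needle of $(\xi',t_0)$ misses $S$. Shrink $B$ so that this needle also misses $\bar B$.

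If some diagonal variable $K_l^{ii}$ with this index $l$ occurs in $F$, fix such an $i$ and put $j=i$. Otherwise fix $i<j$ such that $K_l^{ij}$ occurs. Let $\zeta_0$ be the parameter given by
\[
t=t_0,\qquad x_i=x_j=\xi,\qquad x_n=\xi'\quad\text{for }n\notin\{i,j\}.
\]
We abbreviate $v_n=v_{x_n,t}$.

\emph{Step 2: every variable of $F$ other than $K_l^{ij}$ extends analytically from $\mathcal U$ to a neighbourhood of $\zeta_0$.} At $\zeta_0$ the needles meet $S$ only in $z_0$. So all integrals over subsets of $S\setminus B$ are analytic near $\zeta_0$. The same holds for $\int_{B_-}\nabla v_n\cdot\nabla v_{n'}$ when $n,n'\notin\{i,j\}$. By the choice of $i$ and $j$, it remains to treat $\int_{B_-}\nabla v_i\cdot\nabla v_n$ for $n\notin\{i,j\}$, and the same integral with $j$ in place of $i$.

The function $v_n$ is harmonic near $\bar B$. Let $H$ be its odd part under reflection in the facet. On the facet, $H=0$ and $\partial_\nu H=\partial_\nu v_n$. Put $\Phi_y=\Phi(\cdot-y)$. For $y\notin\bar B_-$, Green's formula gives
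\[
\int_{B_-}\nabla\Phi_y\cdot\nabla v_n=\int_{\partial B_-}\Phi_y\,\partial_\nu v_n=\int_{\partial B_-\cap\partial B}\big(\Phi_y\,\partial_\nu(v_n-H)+H\,\partial_\nu\Phi_y\big).
\]
The right side is jointly analytic in $(x_n,t)$ and in $y$, as long as $y$ stays off the closed hemisphere. This includes a neighbourhood of the whole needle of $(\xi,t_0)$. Put $y=p^\sigma$ and integrate as in \eqref{needleformula} to obtain the claim.

\emph{Step 3: $K_l^{ij}$ diverges, at most logarithmically.} Let $\zeta(\varepsilon)$ be an analytic curve with $\zeta(0)=\zeta_0$, along which the tips $p_i$ and $p_j$ enter $B_+$ with velocity transversal to the facet. The possible initial velocities $\zeta'(0)$ form an open cone, which contains the direction of decreasing $t$. For small $\varepsilon>0$ we have $\zeta(\varepsilon)\in\mathcal U$.

Let $y$ lie on the segment $[p_i^\sigma,p_j^\sigma]$. Then $y$ has height at least $c(\varepsilon+\sigma)$ above the facet, and $|y-z_0|\le C(\varepsilon+\sigma)$. Therefore
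\[
|z-y|\ge c(\delta+\sigma)\quad\text{for }z\in B_-,\qquad\text{where }\delta=|z-z_0|+\varepsilon .
\]
Also $|p_i^\sigma-p_j^\sigma|\le C\varepsilon$. For $a\ge d-1$ we have $\int(\delta+\sigma)^{-a}d\tau_d(\sigma)\le C\delta^{(d-2)/2-a}$. Thus \eqref{needleformula} yields, on $B_-$,
\[
|\nabla v_i|+|\nabla v_j|\le C\delta^{-d/2},\qquad|\nabla v_i-\nabla v_j|\le C\varepsilon\,\delta^{-d/2-1}.
\]
In $L^2(B_-)$ it follows that $\Vert\nabla v_i\Vert^2+\Vert\nabla v_j\Vert^2\le C\log(1/\varepsilon)$ and $\Vert\nabla v_i-\nabla v_j\Vert\le C$.

As $\varepsilon\to0$, the field $\nabla v_i$ converges pointwise on $B_-$ to $\nabla v_{\xi,t_0}$. This limit is not in $L^2(B_-)$. For $d=2$ its modulus is of order $|z-z_0|^{-1}$. For $d\ge3$, positivity of $m(t_0,0)$ gives
\[
v_{\xi,t_0}(z)\ge c|z-z_0|^{(2-d)/2}-C .
\]
So $v_{\xi,t_0}\notin L^{2d/(d-2)}(B_-)$, and the Sobolev inequality applies. By Fatou's lemma $\Vert\nabla v_i\Vert\to\infty$. Polarisation now shows that
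\begin{equation}\label{loggrowth}
K^{ij}_l(\zeta(\varepsilon))\to\infty,\qquad K^{ij}_l(\zeta(\varepsilon))\le C\log(1/\varepsilon).
\end{equation}

\emph{Step 4: conclusion.} Write $F(K)=\sum_{n\le n_0}F_n\cdot(K_l^{ij})^n$, where the $F_n$ are polynomials in the other variables and $F_{n_0}\ne0$. By minimality, $F_{n_0}$ does not vanish identically on $\mathcal U$, and hence on no open subset of $\mathcal U$. By Step 2 all $F_n$ are analytic near $\zeta_0$. Choose the curve in Step 3 so that the lowest order Taylor term of $F_{n_0}$ at $\zeta_0$ does not vanish on $\zeta'(0)$.

Along this curve, each $F_n$ is either zero or asymptotic to $c_n\varepsilon^{a_n}$, with $c_n\ne0$ and an integer $a_n$. The second case occurs for $n=n_0$. Among the indices with the least $a_n$, take the largest one. By \eqref{loggrowth} its term dominates all the others as $\varepsilon\to0$. This contradicts $F(K)=0$.
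\end{proof}

\subsection{General bodies}

We return to a bounded domain with connected analytic boundary and fix a reference mesh. For $T\in\T$, $x\in(\partial\Omega)^M$ and $0<\alpha<\alpha_0$, put
\[
K_l^{ij}(T,x,\alpha)=\alpha^{2-2d}\int_{T\Omega_l}\nabla u_{x_i,\alpha}\cdot\nabla u_{x_j,\alpha},\qquad i\le j .
\]
In geodesic normal coordinates about $x_i$, with volume density $\mathfrak j$, we have
\[
\alpha^{1-d}u_{x_i,\alpha}(z)=\int_{|\eta|<1}k(z,\exp_{x_i}(\alpha\eta))\,\mathfrak j(\alpha\eta)\,d\eta .
\]
Hence $K^{ij}_l$ is analytic in all parameters for $|\alpha|<\alpha_0$, and it is even in $\alpha$.

\begin{proposition}\label{generalcase}
The functions $K_l^{ij}(T,x,\alpha)$ are algebraically independent over $\R$.
\end{proposition}

\begin{proof}
Let $F(K)=0$ be a non-trivial relation with as few variables as possible. Let $S$ be the union of the closed reference cells that occur in it. The homotheties that map the convex hull of $S$ into $\Omega$ form an open set containing $\T$. This set is connected, since one can shrink the hull into itself and then move it freely. So the relation persists for all these homotheties.

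Choose coordinates in which the function $z_d$ has a unique minimiser $z_*$ on $S$. Translate so that $z_d$ attains its minimum over $\bar\Omega$ at $0\in\partial\Omega$. Since $S$ is polyhedral, $S-z_*$ lies in a cone $\{z_d\ge c|z|\}$. Write
\[
Tz=b+\lambda(z-z_*),\qquad x_i=\exp_0\xi_i .
\]
For small $\lambda$, the convex hull of $\lambda(S-z_*)$ lies in $\Omega\cup\{0\}$.

Call a variable $K_l^{ij}$ of $F$ \emph{singular} if $z_*\in\bar\Omega_l$, and \emph{regular} otherwise. There is at least one singular variable. In multi-index notation,
\[
F(K)=\sum_\beta F_\beta(K_{\mathrm{reg}})\,K_{\mathrm{sing}}^\beta ,
\]
where the sum runs over the non-zero polynomials $F_\beta$. By minimality, none of the functions $F_\beta(K_{\mathrm{reg}})$ vanishes identically. They are analytic near $(b,\xi,\alpha)=0$, because the regular cells stay away from $\partial\Omega$. Fix a small $\lambda$ for which all their germs at this point are non-zero. Replace $(b,\xi,\alpha)$ by $\varepsilon(b,\xi,\alpha)$, where $b_d>0$ and $\alpha>0$. As $\varepsilon\to0$,
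\[
F_\beta(K_{\mathrm{reg}})=\varepsilon^{a_\beta}\big(Q_\beta(b,\xi,\alpha)+o(1)\big),
\]
where $Q_\beta$ is a non-zero homogeneous polynomial that is even in $\alpha$.

Next consider a singular variable. For small $\varepsilon$ the convex hull of $TS$ lies in $\Omega$, and $\dist(z,\partial\Omega)\ge c(\varepsilon+|z|)$ on it. The rescaled cell $\varepsilon^{-1}T\Omega_l$ converges to $b+C_l$, where $C_l$ is the tangent cone of $\Omega_l$ at $z_*$. The rescaled potential $u_{x_i,\varepsilon\alpha}(\varepsilon\,\cdot)$ converges, locally with all derivatives, to the potential of the disc $J(\xi_i,\alpha)$ in the half-space. The standard bound $|\nabla_zk(z,y)|\le C\dist(z,\partial\Omega)^{-d}$ shows that its gradient is at most $C(1+|z|)^{-d}$ on the rescaled cells. By dominated convergence,
\[
K_l^{ij}=\varepsilon^{-d}\big(\hat K_l^{ij}(\xi,-\alpha^2)+o(1)\big).
\]
Here $\hat K^{ij}_l$ are the half-space functions of Proposition \ref{modelcase} for the sets $b+C_l$. These sets are disjoint, have positive distance from the boundary, and have no horizontal facet.

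Now keep the lowest power of $\varepsilon$ in $F(K)=0$. This gives
\[
\sum_\beta Q_\beta(b,\xi,\alpha)\,\hat K^\beta=0,
\]
where the sum runs over those $\beta$ that minimise $a_\beta-d|\beta|$. For generic $b$, this is a non-trivial relation whose coefficients are polynomials in $\xi$ and $t=-\alpha^2$. That contradicts Proposition \ref{modelcase}.
\end{proof}

\begin{corollary}\label{minors}
There is a null set $\T_0\subset\T$ such that every admissible mesh has the following property. Let $M$ be arbitrary and choose any $D$ distinct pairs $i\le j$ in $\{1,\dots,M\}$. For the electrodes $J(x_1,\alpha),\dots,J(x_M,\alpha)$, the corresponding $D\times D$ minor of the matrix $(\partial_{\theta_l}G_\theta^{ij})|_{\theta=\one}$ is not identically zero in $(x,\alpha)$.
\end{corollary}

\begin{proof}
By \eqref{lin}, the minor is a positive multiple of the corresponding minor of $(K_l^{ij})$. The latter is a non-zero polynomial in the entries. For a ball we conclude by Proposition \ref{modelcase}. In general, Proposition \ref{generalcase} shows that it is a non-zero analytic function of $(T,x,\alpha)$. So it vanishes identically in $(x,\alpha)$ only for a null set of $T$. Let $\T_0$ be the union of these countably many null sets.
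\end{proof}

\subsection{Electrodes of generic shape}

Here there are infinitely many free parameters, and we can argue as in Whitney's embedding theorem; compare \cite{SYC91,APSS26}. The difficulty is that each electrode enters a whole row of $G$. Proposition \ref{rank} deals with this.

\begin{lemma}\label{meagre}
Let $\mathcal Q$ be an $n$-dimensional manifold and let $\Xi\colon\mathcal Q\times\mathcal F\to\R^k$ be of class $C^1$, with $k>n$. Consider the set of $f\in\mathcal F$ for which there is $\lambda\in\mathcal Q$ with $\Xi(\lambda,f)=0$ and $\partial_f\Xi(\lambda,f)$ surjective. This set is meagre.
\end{lemma}

\begin{proof}
Near such a zero, split $f=(s,f')$ with $s\in\R^k$ and $\partial_s\Xi$ invertible. By the implicit function theorem the zero set is locally a $C^1$ graph $s=g(\lambda,f')$. Restrict $\lambda$ and $f'$ to small closed balls. The projection of the graph to $\mathcal F$ is then closed. Its slices $\{f'=\mathrm{const}\}$ are null sets in $\R^k$, so it is nowhere dense. By separability, countably many such pieces suffice.
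\end{proof}

\begin{proposition}\label{shapes}
Let $d\ge3$ and let $\mathcal Q\subset\mathcal P$ be a submanifold of dimension less than $M(M+1)/2$. For all $f\in\mathcal F$ outside a meagre set, the matrix
\[
\mathbf A(\omega,f)=\big(\langle A_\omega1_{J_i(f)},1_{J_j(f)}\rangle\big)_{i,j}
\]
is non-zero for every $\omega\in\mathcal Q$.
\end{proposition}

\begin{proof}
Let $s\mapsto y(b,s)$ be the normal geodesic through $b\in\Gamma_k$. The boundary of $J_k(f)$ is $\Gamma_k(f)=\{y(b,f_k(b)):b\in\Gamma_k\}$. Fix countable dense subsets of the $\Gamma_k$. As $d\ge3$, the $\Gamma_k$ have no isolated points. We remove three meagre sets in turn.

\emph{Step 1. For generic $f$, no non-zero function $\varphi=\sum_{a\le R}c_aA_\omega(\cdot,y_a)$ vanishes on any $\Gamma_k(f)$.} For fixed $R$, these functions depend on a parameter $\lambda=(\omega,c,y)$ of some finite dimension $n$. Suppose that $\varphi_\lambda\ne0$ vanishes on $\Gamma_k(f)$. It is analytic on the connected manifold $\partial\Omega$. Hence there are $n+1$ points $b$ in the dense set for which $s\mapsto\varphi_\lambda(y(b,s))$ has a zero of finite order $m_b$ at $s=f_k(b)$. Let $\Xi$ have the components $\partial_s^{m_b-1}\varphi_\lambda(y(b,s))|_{s=f_k(b)}$. Then $\Xi$ vanishes at $(\lambda,f)$ and $\partial_f\Xi$ is surjective there. There are only countably many such maps $\Xi$, so Lemma \ref{meagre} applies.

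\emph{Step 2. For generic $f$, all $\omega$ and all $k$, the functions $A_\omega1_{J_1(f)},\dots,A_\omega1_{J_M(f)}$ are linearly independent on $\Gamma_k(f)$.} Let $f$ be as in Step 1. Suppose that $\sum_ic_iA_\omega1_{J_i(f)}$ vanishes on $\Gamma_k(f)$, with $c_j\ne0$. The functions $A_\omega(\cdot,y)$ span an infinite-dimensional space, by Proposition \ref{rank}. By Step 1, restriction to $\Gamma_k(f)$ is injective on this space. So we find $2D+M+1$ points $y_a=y(b_a,f_k(b_a))$, with $b_a$ in the dense set, for which the functions $A_\omega(y_a,\cdot)$ are linearly independent. By symmetry and Step 1, they remain independent on $\Gamma_j(f)$.

Let $\Xi(\omega,c,f)$ consist of the values of $\sum_ic_iA_\omega1_{J_i(f)}$ at the points $y(b_a,f_k(b_a))$. Vary $f_j$ in a direction $\phi$, which is taken to vanish at the $b_a$ if $j=k$. The first variation of $\Xi$ is $c_j\int_{\Gamma_j(f)}A_\omega(y_a,\cdot)\,\phi$, the integral being taken with respect to a positive continuous density. Such $\phi$ are dense in $L^2$, so $\partial_f\Xi$ is surjective. Lemma \ref{meagre} applies again.

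\emph{Step 3.} Let $f$ be as in Step 2, and suppose that a symmetric matrix $W$ annihilates the range of $\partial_f\mathbf A(\omega,f)$. Varying $f_i$ shows that $\sum_jW_{ij}A_\omega1_{J_j(f)}$ vanishes on $\Gamma_i(f)$. Hence $W=0$, and $\partial_f\mathbf A$ maps onto the symmetric matrices. Lemma \ref{meagre} with $\Xi=\mathbf A$ completes the proof.
\end{proof}

\section{Proof of the main theorems}

\subsection{Information operator and testing}

The densities of the experiment are smooth in $\theta$, and the information \eqref{info} is continuous. So the experiment is differentiable in quadratic mean \cite[Lemma 7.6]{vdV98}. Moreover, $\N_\theta$ is invertible if and only if $dG_\theta$ is injective.

\begin{lemma}\label{lecam}
Let $\theta_0\in\Theta\setminus\partial\Theta$. Suppose that $dG_{\theta_0}$ is injective and that $G_\theta\ne G_{\theta_0}$ for all other $\theta\in\Theta$. Then \eqref{stab} and the Bernstein--von Mises theorem hold at $\theta_0$.
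\end{lemma}

\begin{proof}
Estimate \eqref{stab} follows from Taylor's formula near $\theta_0$ and from compactness elsewhere. The matrix $\hat G=(M/N)\sum_ne_{X_n}\otimes Y_n$ has mean $G_\theta$ and variance $O(1/N)$, uniformly on $\Theta$. By \eqref{stab}, thresholding $\Vert\hat G-G_{\theta_0}\Vert$ gives uniformly consistent tests of $\theta_0$ against $\{\Vert\theta-\theta_0\Vert\ge\varepsilon\}$, for each $\varepsilon>0$.

Thus the model is differentiable in quadratic mean with invertible information, such tests exist, and the prior has a continuous positive density. These are the hypotheses of Le Cam's theorem \cite[Theorem 10.1]{vdV98}, which gives the total variation limit. As $\Theta$ is bounded, \cite[Theorem 10.8]{vdV98} with quadratic loss gives the limit of the posterior mean.
\end{proof}

\subsection{Proofs of Theorems \ref{thminfo}, \ref{thmbvm} and \ref{thmshape}}

Fix an admissible mesh. Let $\E$ be either the manifold $\partial\Omega\times(0,\alpha_0)$ of all discs, or the manifold $\partial\Omega\times\{\alpha\}$ of discs of one radius. The second choice covers Remark \ref{identical}. In both cases $\E$ is connected, and
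\[
H_\theta(e,e')=\langle\tilde\Lambda_\theta1_{J(e)},1_{J(e')}\rangle
\]
is analytic on $(0,\infty)^D\times\E\times\E$. Up to known positive factors, $G^{ij}_\theta$ equals $H_\theta(e_i,e_j)$. We use two properties.
\begin{enumerate}
\item[(R)] For any $D$ distinct pairs $i\le j$, the Jacobian determinant of the map $\theta\mapsto(H_\theta(e_i,e_j))$ at $\theta=\one$ is not identically zero in $(e_1,e_2,\dots)$.
\item[(S)] If $\theta,\theta'\in\Theta$ and $H_\theta=H_{\theta'}$ on $\E\times\E$, then $\theta=\theta'$.
\end{enumerate}
Corollary \ref{minors} gives (R) for the family of all discs. By analyticity in $\alpha$, it also gives (R) for a fixed radius outside a countable set. For (S), recall that $A_\omega\ne0$ by Proposition \ref{rank}. As $\mathcal P_\Theta$ is compact, $\max|A_\omega(y,y')|$ is bounded below on $\mathcal P_\Theta$, and the kernels are equicontinuous. So if $\alpha$ is small, each $A_\omega$ with $\omega\in\mathcal P_\Theta$ has a non-zero average over some pair of discs of radius $\alpha$. By \eqref{defA}, (S) holds for every small radius, and hence for the family of all discs.

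\begin{proof}[Proof of Theorem \ref{thminfo}]
If $D\le M(M+1)/2$, choose $D$ pairs $i\le j\le M$. By (R), the corresponding minor of $dG_\one$ is non-zero for almost every $(e_1,\dots,e_M)$. For these electrodes, the same minor of $dG_\theta$ is a non-zero analytic function of $\theta\in(0,\infty)^D$. It is therefore non-zero almost everywhere.

If $D>M(M+1)/2$, then $dG_\theta$ has rank less than $D$, because $G_\theta$ is symmetric. By analyticity the rank is maximal, and hence locally constant, off a null set. The constant rank theorem gives the curves.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmbvm}]
We start with an observation. Let $g\colon(0,\infty)^D\to\R^D$ be analytic, with a Jacobian determinant that is not identically zero. Its critical values form a null set, by Sard's theorem. Their preimage is also null, since $g$ is a local diffeomorphism off a null set. So for almost every $\theta$ the fibre $\{\theta'\in\Theta:g(\theta')=g(\theta)\}$ is discrete and compact, hence finite. We apply this twice. The exceptional sets at the end of each step are $\sigma$-compact, so Fubini's theorem may be used.

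\emph{Step 1: two electrodes with full data.} Apply (R) to the pairs $(1,2),\dots,(1,D+1)$, where $e_2,\dots,e_{D+1}$ are auxiliary discs. By the observation, for almost every $(\theta_0,e_1)$ the set
\[
\{\theta\in\Theta:H_\theta(e_1,\cdot)=H_{\theta_0}(e_1,\cdot)\text{ on }\E\}
\]
is finite. Let $\theta\ne\theta_0$ belong to it. By (S) and analyticity, $H_\theta(e_2,\cdot)\ne H_{\theta_0}(e_2,\cdot)$ for almost every $e_2$. So for almost every $(\theta_0,e_1,e_2)$ the following holds:
\begin{equation}\label{two}
\text{for each }\theta\in\Theta\setminus\{\theta_0\}\text{ there is }k\in\{1,2\}\text{ with }H_\theta(e_k,\cdot)\ne H_{\theta_0}(e_k,\cdot).
\end{equation}

\emph{Step 2: the last electrode.} The hypothesis $2\le D\le M(M-1)/2$ implies that $M\ge3$ and that there are at least $D$ pairs $i\le j\le M-1$. By (R) and the observation, for almost every $(\theta_0,e_1,\dots,e_{M-1})$ only finitely many $\theta\in\Theta$ have the same data as $\theta_0$ on these $M-1$ electrodes. Let $\theta\ne\theta_0$ be one of them. By \eqref{two} and analyticity, $H_\theta(e_k,e_M)\ne H_{\theta_0}(e_k,e_M)$ for some $k\in\{1,2\}$ and almost every $e_M$.

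Hence, for almost every $(\theta_0,e_1,\dots,e_M)$, no other point of $\Theta$ has the same matrix $G$ as $\theta_0$. Theorem \ref{thminfo} and Lemma \ref{lecam} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmshape}]
Suppose that $2D<M(M+1)/2$. Consider the set of $f$ for which $\mathbf A(\cdot,f)$ has no zero on the compact set $\mathcal P_\Theta$. It is open. It is dense by Proposition \ref{shapes} with $\mathcal Q=\mathcal P$ and Baire's theorem. For such $f$ the norm of $\mathbf A(\cdot,f)$ has a positive lower bound on $\mathcal P_\Theta$. By \eqref{defG} and \eqref{defA}, this gives \eqref{stab} with a uniform constant. For $\mu=0$ it gives the injectivity of every $dG_{\theta_0}$. Now apply Lemma \ref{lecam}.

For a prescribed $\theta_0$, argue in the same way with the $D$-dimensional manifold $\mathcal Q=\{(\theta,\mu,h)\in\mathcal P:\theta=\theta_0\}$.
\end{proof}

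\begin{thebibliography}{99}

\bibitem{AAFS26} G.~S. Alberti, N.~Aroua, A.~Felisi and M.~Santacesaria, \emph{Improved sample complexity for the Calder\'on problem with finite measurements}, arXiv:2612.22476 (2026).

\bibitem{APSS26} G.~S. Alberti, D.~Poletti, S.~Sanna and M.~Santacesaria, \emph{Analytic inverse problems with finitely many random measurements}, arXiv:2608.14324 (2026).

\bibitem{AS22} G.~S. Alberti and M.~Santacesaria, \emph{Infinite-dimensional inverse problems with finite measurements}, Arch. Ration. Mech. Anal. 243 (2022).

\bibitem{Ale90} G.~Alessandrini, \emph{Singular solutions of elliptic equations and the determination of conductivity by boundary measurements}, J. Differential Equations 84 (1990).

\bibitem{AV05} G.~Alessandrini and S.~Vessella, \emph{Lipschitz stability for the inverse conductivity problem}, Adv. in Appl. Math. 35 (2005).

\bibitem{Boh22} J.~Bohr, \emph{A Bernstein--von-Mises theorem for the Calder\'on problem with piecewise constant conductivities}, arXiv preprint (June 2022).

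\bibitem{CIM98} E.~B. Curtis, D.~Ingerman and J.~A. Morrow, \emph{Circular planar graphs and resistor networks}, Linear Algebra Appl. 283 (1998).

\bibitem{Geb08} B.~Gebauer, \emph{Localized potentials in electrical impedance tomography}, Inverse Probl. Imaging 2 (2008).

\bibitem{Har19} B.~Harrach, \emph{Uniqueness and Lipschitz stability in electrical impedance tomography with finitely many electrodes}, Inverse Problems 35 (2019).

\bibitem{Ike98a} M.~Ikehata, \emph{Reconstruction of the shape of the inclusion by boundary measurements}, Comm. Partial Differential Equations 23 (1998).

\bibitem{Ike98b} M.~Ikehata, \emph{Size estimation of inclusion}, J. Inverse Ill-Posed Probl. 6 (1998).

\bibitem{Single26} \emph{Inverse problems with a single random measurement}, arXiv:2612.13517 (2026).

\bibitem{Isa88} V.~Isakov, \emph{On uniqueness of recovery of a discontinuous conductivity coefficient}, Comm. Pure Appl. Math. 41 (1988).

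\bibitem{KSS97} H.~Kang, J.~K. Seo and D.~Sheen, \emph{The inverse conductivity problem with one measurement: stability and estimation of size}, SIAM J. Math. Anal. 28 (1997).

\bibitem{KV85} R.~V. Kohn and M.~Vogelius, \emph{Determining conductivity by boundary measurements II. Interior results}, Comm. Pure Appl. Math. 38 (1985).

\bibitem{LR08} A.~Lechleiter and A.~Rieder, \emph{Newton regularizations for impedance tomography: convergence by local injectivity}, Inverse Problems 24 (2008).

\bibitem{MN57} C.~B. Morrey and L.~Nirenberg, \emph{On the analyticity of the solutions of linear elliptic systems of partial differential equations}, Comm. Pure Appl. Math. 10 (1957).

\bibitem{SJ26} L.~Sarieddine and R.~Jimenez, \emph{Singular value counts and metric entropy in Calder\'on's inverse conductivity problem}, arXiv:2611.37652 (2026).

\bibitem{SYC91} T.~Sauer, J.~A. Yorke and M.~Casdagli, \emph{Embedology}, J. Stat. Phys. 65 (1991).

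\bibitem{vdV98} A.~W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
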